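# Buying Advice: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradwohl and Salant showed that a decision maker with bounded per-period payoffs can approximate the first-best payoff when his advisor is truthful and conservative, while risking only a fixed budget against any advisor. This note gives a short, self-contained proof of their theorem and of its companion on strategic advisors. The decision maker keeps one account of the advisor's performance and never lets it reach zero. The payoff bounds follow from the positivity of this account, and the probability bound from one application of Markov's inequality.

## 1 Introduction

A decision maker (DM) is offered a bet in every period by an advisor, who announces what the bet is worth and charges a fraction of that amount. The DM knows neither the process that generates the outcomes nor whether the advisor knows it. When should he stop buying?

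Gradwohl and Salant (2011), henceforth GS, call an advisor *conservative* if his information overstates the value of his best bet by at most a small amount. For bounded per-period payoffs, they construct a strategy of the DM with three properties:

(1) Against a truthful conservative advisor, the DM approximates the first-best payoff with high probability.

(2) An advisor who improves on his own payoff guarantee by misreporting also improves that of the DM.

(3) The DM's total loss stays within a fixed budget, whatever the advisor and Nature do.

Their strategy has a test phase and a calibration phase, which are analyzed separately. The hard step is to show that a truthful conservative advisor is rarely dismissed. For every possible number of purchases, GS build a forest of histories and pad it with two kinds of auxiliary nodes. They then apply a concentration inequality of Chung and Lu (2006) to each forest and sum the resulting bounds.

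The proof in this note uses a strategy with one phase. The DM opens a notional account for the advisor. After each purchase he adds the realized payoff, subtracts the announced value, and adds a small allowance. He stops buying when one more purchase could empty the account.

**Example 1.1** A bet wins or loses \$1, the advisor values it at \$0.50, and the allowance is \$0.05. The account rises by \$0.55 after a win and falls by \$1.45 after a loss. If the advisor is right, the bet wins with probability $\frac34$ and the account drifts upward by \$0.05 per purchase, so a large opening balance is unlikely to run out. If the bet is a fair coin toss, the drift is $-\$0.45$ and the advisor is eventually dismissed. In both cases, his announcements never exceed the realized payoffs in total by more than the opening balance plus the allowances. $\diamondsuit$

The proof consists of the two observations in this example. The account stays positive, which gives one inequality that is valid on every path and yields (2) and (3). For a truthful conservative advisor the account drifts upward, which then yields (1). Periods without a purchase leave the account unchanged, so there is no need to reindex histories by purchases. The account also freezes at dismissal, so there is no need for a union bound or a maximal inequality.

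Section 2 recalls the model. Section 3 states the two theorems and proves them in full, using only Markov's inequality and the bound $e^y\le 1+y+y^2$ for $|y|\le1$. Section 4 and the appendix contain by-products that the proof does not need.

### 1.1 Related literature

The model and both theorems are due to GS. So are the ideas of buying only above a threshold and of comparing announced values with realized payoffs. Theirs is the only earlier proof I know of. Their paper discusses the literature on testing experts, where the nearest model is that of Olszewski and Pęski (2011).

The probability estimate below is a classical one. It is a form of Lundberg's bound on the probability of ruin, whose martingale proof is due to Gerber (1973), and freezing a process at a barrier is the device behind Ville's (1939) inequality. Blackwell (1997) gives a line-crossing bound of this kind for martingales with bounded increments. Howard et al. (2020) develop such bounds systematically, and show how one linear boundary controls all running averages after a given time. I prove the case needed here directly.

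Running accounts are also familiar. Chassang (2013) uses cumulative discrepancies from a benchmark to design limited-liability contracts. The bandit algorithms of Wu et al. (2016) explore only when doing so cannot exhaust a budget. What this note adds is a choice of account under which the guarantees of GS reduce to its positivity and to the ruin bound.

## 2 Model

The model is that of GS.

**Nature and advisor.** In period $t$, Nature draws an outcome $r_t$ from a finite set $R$ according to $\mathbf N_t(r^{t-1})$, where $r^{t-1}=(r_1,\dots,r_{t-1})$. The advisor believes that $r_t$ is drawn according to $\mathbf A_t(r^{t-1})$. Both processes are arbitrary and unknown to the DM.

**Decision maker.** A bet $z$ from a finite set $Z$ pays $u(z,r_t)\in[-a,b]$, where $a,b\ge0$ and $L=a+b>0$. Staying out pays 0.

**Interaction.** In period $t$ the advisor announces a value $v_t$ and a bet $z_t$. The DM then buys ($d_t=1$) or stays out ($d_t=0$). If he buys, he pays the advisor $\alpha v_t$, observes $r_t$, and receives $u_t=u(z_t,r_t)$. The share $\alpha\in(0,1)$ is fixed. The advisor may condition on the entire past. The DM may condition on the announcements so far, his own past decisions, and the outcomes he has observed.

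**Payoffs.** The total payoffs of the advisor and the DM through period $t$, and the number of purchases, are

$$p^{A,t}=\alpha\sum_{j\le t}d_jv_j,\qquad p^{DM,t}=\sum_{j\le t}d_j(u_j-\alpha v_j),\qquad n_t=\sum_{j\le t}d_j.$$

## 3 Analysis

The following definitions are also those of GS. I suppress the dependence on past outcomes and write $y^+=\max\{y,0\}$.

**First-best payoff.** Let $v_j^*=\max_z E\,u(z,\mathbf A_j)$ and $\mathrm{val}_j=\min\{v_j^*,\ \max_z E\,u(z,\mathbf N_j)\}$. The first-best payoff through period $t$ is

$$\mathrm{FB}_t=\sum_{j\le t}(\mathrm{val}_j-\alpha v_j^*)^+ .$$

**Approximating the first-best.** A strategy achieves a $(\gamma,\delta)$-approximation with constant $C$ if, for every $t$,

$$\Pr\left[p^{DM,t}>\mathrm{FB}_t-\max\{C,\gamma t\}\right]>1-\delta .$$

**Limited budget.** A strategy uses a realized budget of at most $m$ if $p^{DM,t}\ge -m$ for all $t$, all strategies of the advisor, and all sequences of outcomes.

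**Truthful and $\zeta$-conservative advisors.** An advisor is *truthful* if he always announces $v_t=v_t^*$ and a bet $z_t$ that maximizes $E\,u(z,\mathbf A_t)$. He is *$\zeta$-conservative*, for $\zeta\ge0$, if after every history every such maximizer satisfies $E\,u(z_t,\mathbf N_t)\ge v_t^*-\zeta$.

### 3.1 Possibility results

The theorems are numbered as in GS.

**Theorem 3.1** *Let $\gamma>2\zeta$, $\delta\in(0,1)$, and*

$$k\ \ge\ \frac{16(a+b)^2}{(\gamma-2\zeta)^2}\,\ln\frac e\delta .$$

*The DM has a strategy $D$ that, for every process of Nature,*

- *achieves a $(\gamma,\delta)$-approximation with constant $C=2k(a+b)$ against every truthful $\zeta$-conservative advisor, and*
- *uses a realized budget of at most $k(a+\alpha b)$.*

GS state this for small $\gamma$ and $\delta$, with $k=O\big(-\ln((\gamma-2\zeta)\delta)/(\gamma-2\zeta)^2\big)$. The smallest $k$ allowed here meets that bound, and dispenses with the factor $\gamma-2\zeta$ inside the logarithm.[^1]

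Let $\epsilon=\gamma/2$ and $\beta=\epsilon/(1-\alpha)$. GS measure a strategic advisor against the payoff guarantee of a truthful conservative one, namely

$$V_t=\alpha\Big(\sum_{j\le t}\mathrm{val}_j^+-\beta t\Big).$$

**Theorem 3.2** *Let the DM play the same strategy $D$. If a possibly mixed strategy of the advisor satisfies $\Pr[p^{A,t}>V_t+x]>1-\kappa$ for some $t$, $x$ and $\kappa$, then*

$$\Pr\left[p^{DM,t}>\mathrm{FB}_t+\frac{(1-\alpha)x}{\alpha}-\max\{C,\gamma t\}\right]>1-\kappa .$$

### 3.2 Proof of Theorems 3.1 and 3.2

Since $\mathrm{val}_j\le v_j^*$, the two benchmarks are related by

$$\mathrm{FB}_t\le(1-\alpha)\sum_{j\le t}\mathrm{val}_j^+=\frac{1-\alpha}{\alpha}V_t+\epsilon t. \tag{1}$$

We may assume $\gamma\le 2L$, as otherwise the DM need never buy.[^2] Put $\eta=(\epsilon-\zeta)/2$. Then $0<\eta\le\epsilon/2\le L/2$, and the assumption on $k$ reads $k\ge (L/\eta)^2\ln(e/\delta)$.

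**DM's strategy.** The DM keeps the account

$$W_0=\eta k,\qquad W_t=W_{t-1}+d_tX_t,\qquad\text{where } X_t=u_t-v_t+\epsilon-\eta .$$

*He buys in period $t$ if and only if $\beta\le v_t\le b$ and $W_{t-1}>L$.*

When he buys, both $u_t$ and $v_t-(\epsilon-\eta)$ lie in $[-a,b]$, because $0<\epsilon-\eta<\beta\le v_t\le b$. Hence $|X_t|\le L$ at every purchase, and so $W_t>0$ always. Once $W_t\le L$, the account never moves again.

**Step 1: Accounting.** Consider any advisor and any sequence of outcomes. The inequality $W_t>0$ says that

$$\sum_{j\le t}d_j(v_j-u_j)<\eta k+(\epsilon-\eta)n_t\le\epsilon\max\{k,n_t\}.$$

Therefore

$$p^{DM,t}>(1-\alpha)\sum_{j\le t}d_jv_j-\epsilon\max\{k,n_t\}. \tag{2}$$

If $n_t>k$, then (2) gives $p^{DM,t}>0$, since $(1-\alpha)v_j\ge\epsilon$ at every purchase. If $n_t\le k$, then $p^{DM,t}\ge-k(a+\alpha b)$, since a purchase loses at most $a+\alpha b$. This proves the budget bound.

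The first term on the right of (2) equals $\frac{1-\alpha}{\alpha}p^{A,t}$. Also, $\epsilon t+\epsilon\max\{k,n_t\}\le\gamma\max\{k,t\}\le\max\{C,\gamma t\}$. So (1) and (2) give, on every path,

$$p^{A,t}\ge V_t+x\quad\Longrightarrow\quad p^{DM,t}>\mathrm{FB}_t+\frac{(1-\alpha)x}{\alpha}-\max\{C,\gamma t\}. \tag{3}$$

This proves Theorem 3.2.

**Step 2: Dismissal is unlikely.** Let the advisor be truthful and $\zeta$-conservative. If $W_t>L$, then the DM has bought in exactly those periods $j\le t$ with $v_j\ge\beta$. In that case $d_jv_j\ge v_j^+-\beta\ge\mathrm{val}_j^+-\beta$ for all $j\le t$, so $p^{A,t}\ge V_t$. By (3) with $x=0$, it remains to show that $\Pr[W_t\le L]<\delta$.

Set $\lambda=\eta/L^2$. Condition on everything that precedes the draw of $r_t$, which determines $W_{t-1}$ and $d_t$. If $d_t=0$, the account does not move. If $d_t=1$, then $|\lambda X_t|\le\eta/L\le\frac12$, and by conservativeness $X_t$ has conditional mean at least $-\zeta+\epsilon-\eta=\eta$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{-\lambda X_t}$ is at most

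$$1-\lambda\eta+\lambda^2L^2=1 .$$

Thus $E\,e^{-\lambda W_t}\le E\,e^{-\lambda W_{t-1}}\le\dots\le e^{-\lambda\eta k}$. By Markov's inequality,

$$\Pr[W_t\le L]\le e^{\lambda L}\,E\,e^{-\lambda W_t}\le e^{\eta/L-k\eta^2/L^2}\le e^{-1/2}\,\delta<\delta. \tag{4}$$

This proves Theorem 3.1. $\blacksquare$

## 4 Concluding comments

The proof has three by-products.

**All periods at once.** The events $\{W_t\le L\}$ increase with $t$, so (4) bounds the probability of their union. Against a truthful $\zeta$-conservative advisor, the approximation therefore holds in all periods simultaneously with probability greater than $1-\delta$.

**The two-phase strategy.** Inequality (4) also replaces the forest argument for the original strategy of GS. Its derivation used only that the DM decides before $r_t$ is drawn, and buys only when $\beta\le v_t\le b$. Their strategy has both properties against a truthful advisor. It dismisses him once $n_t\ge k$ and $\sum_{j\le t}d_j(v_j-u_j)\ge\epsilon n_t$. If $W_t$ is computed along their play, then $W_t\le\eta(k-n_t)\le0$ from that period on. Hence their strategy, with the $k$ of Theorem 3.1, dismisses a truthful $\zeta$-conservative advisor with probability less than $\delta$.

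**Tightness of approximation.** For $\zeta=0$, GS obtain a budget of order $\gamma^{-2}\log\frac1{\gamma\delta}$, and ask whether a given budget permits a tighter approximation. It does. The order $\gamma^{-1}\log\frac1\delta$ suffices, and for fixed $\alpha$ and small $\gamma,\delta$ this order cannot be improved in general.

**Proposition 4.1**

*(i) With the smallest $k$ allowed in Theorem 3.1, $D$ uses a realized budget of at most $\frac{4(a+b)^2}{\gamma-2\zeta}\ln\frac e\delta$.*

*(ii) Let $R=Z=\{-1,1\}$, $u(z,r)=zr$, and $0<\gamma\le(1-\alpha)/4$. Suppose a strategy uses a realized budget of at most $m\ge0$. Suppose also that, for every process of Nature, it achieves a $(\gamma,\delta)$-approximation, with any constant $C$, against every truthful $0$-conservative advisor. Then $m\ge\frac{1-\alpha}{8\gamma}\ln\frac1\delta-1$.*

## 5 Appendix

### 5.1 Proof of Proposition 4.1

(i) By the definition of the account,

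$$p^{DM,t}=W_t-\eta k+\sum_{j\le t}d_j\big((1-\alpha)v_j-\epsilon+\eta\big)>-\eta k .$$

For the smallest $k$ we have $\eta k=(L^2/\eta)\ln(e/\delta)$, which is the stated amount.

(ii) Let the outcomes be i.i.d. with mean $\mu=2\gamma/(1-\alpha)\le\frac12$, and let $\mathbf A=\mathbf N$. The truthful advisor is $0$-conservative and always announces the value $\mu$ and the bet $1$. Moreover, $\mathrm{FB}_t=2\gamma t$.

The DM learns nothing about an outcome before he buys. We may therefore generate the play by giving his $i$-th purchase the outcome $\xi_i$, where $\xi_1,\xi_2,\dots$ are i.i.d. signs with mean $\mu$. His payoff after $n$ purchases is then at most $\xi_1+\dots+\xi_n$. By the gambler's ruin formula (Feller, 1968, Section XIV.2), this walk ever reaches $-(\lfloor m\rfloor+1)$ with probability $\rho^{\lfloor m\rfloor+1}$, where $\rho=\frac{1-\mu}{1+\mu}$.

On that event the budget allows only finitely many purchases, so $p^{DM,t}$ stays bounded. But $\mathrm{FB}_t-\max\{C,\gamma t\}\to\infty$, so on that event the approximation inequality fails for all large $t$. Fatou's lemma gives $\rho^{m+1}\le\delta$. Finally, $\ln(1/\rho)\le\frac{2\mu}{1-\mu}\le4\mu$, so $m+1\ge\ln(1/\delta)/(4\mu)$. $\blacksquare$

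## References

[1] D. Blackwell (1997). Large Deviations for Martingales. In *Festschrift for Lucien Le Cam*. Springer, New York.

[2] S. Chassang (2013). Calibrated Incentive Contracts. *Econometrica*, 81(5), 1935–1971.

[3] F. Chung and L. Lu (2006). Concentration Inequalities and Martingale Inequalities: A Survey. *Internet Mathematics*, 3(1), 79–127.

[4] W. Feller (1968). *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley, New York.

[5] H. U. Gerber (1973). Martingales in Risk Theory. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker*, 73, 205–216.

[6] R. Gradwohl and Y. Salant (2011). How to Buy Advice. Manuscript, Northwestern University, version of September 20, 2011.

[7] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2020). Time-Uniform Chernoff Bounds via Nonnegative Supermartingales. *Probability Surveys*, 17, 257–317. arXiv:1808.03204.

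[8] W. Olszewski and M. Pęski (2011). The Principal-Agent Approach to Testing Experts. *American Economic Journal: Microeconomics*, 3(2), 89–113.

[9] J. Ville (1939). *Étude Critique de la Notion de Collectif*. Gauthier-Villars, Paris.

[10] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári (2016). Conservative Bandits. *Proceedings of the 33rd International Conference on Machine Learning*. arXiv:1602.04282.

[^1]: Write $\Delta=\gamma-2\zeta$. If $\Delta\le1/e$, then $\ln(e/\delta)\le-\ln(\Delta\delta)$. More generally, in the nontrivial range $\gamma\le2L$ we have $\ln(e/\delta)\le\ln(2eL)-\ln(\Delta\delta)$. So the bound of GS holds whenever $\Delta\delta\le\frac12$, with a constant that depends only on $a+b$.

[^2]: If $\gamma>2L$, then $\beta>b$, so $D$ never buys and both payoffs are 0. Theorem 3.1 holds because $\mathrm{FB}_t\le bt<\gamma t$. Theorem 3.2 holds because $0>V_t+x$ and (1) give $\mathrm{FB}_t+(1-\alpha)x/\alpha<\epsilon t<\gamma t$.
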